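# Gaussian Universality in Kernel Regression and Its Price in Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of kernel regression treats the Mercer features as if they were Gaussian, although for standard kernels they are not. We ask which kernels on a fixed domain can behave in this way. The answer depends on the single number $p^*=ad/s$, where $d$ is the input dimension, $s$ is the smoothness of the feature map, and the eigenvalues decay as $k^{-1-a}$. The features can have bounded $p$-th moments if and only if $p\le p^*$. The Gaussian bias and variance formulas can be asymptotically exact at the scale of self-regularization if and only if $p^*>2$. For $s<1$, the kernel matrix can be as well conditioned as in the Gaussian model if and only if $p^*\ge4$. The impossibility results hold for every kernel and input distribution. Laplace, Matérn and ReLU tangent kernels have $p^*=2$, so the Gaussian variance formula is inexact for them in every fixed dimension. Yet permuting the eigenvalues of a periodic Matérn kernel among its own eigenfunctions makes the formulas exact, at an arbitrarily small loss of smoothness.

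## 1 Introduction

A widely used model of kernel regression replaces the eigenfunctions of the kernel by independent Gaussian variables. It gives closed formulas for the risk, and it underlies the classification of overfitting as benign, tempered or catastrophic (Bordelon et al., 2020; Mallinar et al., 2022; Simon et al., 2023).

Barzilai and Shamir (2023) objected that real kernels do not have such features. They showed this for the RBF kernel and for dot-product kernels, and developed a theory for heavy-tailed features. Its bounds exceed the Gaussian ones by powers of a concentration coefficient, which they bounded by $\tilde O(n^a)$. Their examples raise a question: can a smooth kernel in fixed dimension ever behave as the Gaussian model says, and if so, at what cost?

We answer this for the model's assumption, for its risk formulas, and for its concentration coefficient. Smoothness $s$ in dimension $d$ is known to force $a\ge 2s/d$, that is, $p^*=ad/s\ge2$. Each Gaussian property requires a definite amount of slack in this inequality:

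1. **The exact number of moments (Thm. 1).** The $L^p$–$L^2$ constant of the first $k$ features is at least of order $k^{(1-p^*/p)_+/2}$, and this is attained. Sub-Gaussian features force exponential eigenvalue decay.

2. **Failure of the Gaussian formula without slack (Thm. 2).** If $p^*=2$, then for every kernel and distribution, the predicted variance is asymptotically exact for at most a discrete set of rescaled ridge values.

3. **Gaussian universality with any slack (Thm. 3).** For shift-invariant kernels, $2+\varepsilon$ moments make the Gaussian formulas exact, uniformly over targets. Whenever $p^*>2$, the formulas hold for some $s$-smooth kernel with a dense RKHS.

4. **A second threshold for interpolation (Thm. 4).** For $s<1$, the concentration coefficient can stay bounded exactly when $p^*\ge4$. In that range we also obtain kernels whose min-norm interpolator has exactly the predicted tempered risk.

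Sec. 2 gives the setting and discusses earlier work. Secs. 3–5 state the results, and Sec. 6 applies them to neural networks. The proofs are in the appendices.

## 2 Preliminaries and Discussion of Past Works

### 2.1 Problem Set-Up

Let $\mathcal X$ be $[0,1]^d$ or a compact smooth $d$-dimensional manifold, and let $\mu$ be any Borel probability measure on it. Let $K$ be a continuous positive semidefinite kernel with RKHS $\mathcal H$. On the support of $\mu$, write
$$K(x,x')=\sum_{i\ge1}\lambda_i\psi_i(x)\psi_i(x'),\qquad \lambda_1\ge\lambda_2\ge\dots>0,$$
with $\psi_i$ orthonormal in $L^2_\mu$. There we identify the feature map $\phi(x)=K(x,\cdot)$ with $(\sqrt{\lambda_i}\psi_i(x))_i$. Put $\Sigma=\operatorname{diag}(\lambda_i)$.

We observe $y_j=f^*(x_j)+\epsilon_j$ at i.i.d. inputs $X=(x_1,\dots,x_n)$. The noise is i.i.d., independent of $X$, and has mean zero and variance $\sigma_\epsilon^2>0$. With $\mathbf K=K(X,X)$, kernel regression with ridge $\gamma\ge 0$ returns
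$$\hat f_\gamma=K(\cdot,X)(\mathbf K+n\gamma I)^{-1}\mathbf y .$$
Given $X$, its excess risk is $B+V$. The bias $B$ is $\|\hat f_\gamma-f^*\|_2^2$ for noiseless labels, and the variance is
$$V=\sigma_\epsilon^2\operatorname{tr}\big((\mathbf K+n\gamma I)^{-2}\mathbf K^{(2)}\big),\qquad \mathbf K^{(2)}=\phi(X)\Sigma\phi(X)^\top .$$

The *Gaussian predictions* are defined through
$$\frac\gamma\kappa+\frac1n\sum_i\frac{\lambda_i}{\lambda_i+\kappa}=1,\qquad q=\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i+\kappa)^2},$$
where $\kappa>0$. They are
$$V^G=\frac{\sigma_\epsilon^2\,q}{1-q},\qquad B^G=\frac1{1-q}\Big(\sum_i\frac{\kappa^2\langle f^*,\psi_i\rangle^2}{(\lambda_i+\kappa)^2}+\|P^\perp f^*\|_2^2\Big),\tag{1}$$
where $P^\perp$ projects onto the orthogonal complement of the $\psi_i$.

Suppose $\lambda_i\asymp i^{-1-a}$ and $\gamma=O(\lambda_n)$. The first sum above is of order $\kappa^{-1/(1+a)}$, and $1-q\ge\frac1n\sum_i\lambda_i\kappa/(\lambda_i+\kappa)^2$. Keeping the terms $n\le i\le2n$ for the lower bounds gives
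$$\kappa\asymp\lambda_n,\qquad q\asymp1,\qquad 1-q\asymp1.\tag{2}$$
Thus $\gamma\asymp\lambda_n$ is the scale at which the explicit and the self-induced regularization are comparable.

### 2.2 What Past Works Leave Open

- **Universality under concentration assumptions.** Formulas such as (1) are theorems when the features have independent coordinates or satisfy suitable concentration inequalities (Hastie et al., 2022; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). These works do not determine which smooth kernels in fixed dimension can meet their assumptions.

- **Results for realistic kernels.** Barzilai and Shamir (2023) and Cheng et al. (2024) obtain rates under weak assumptions. Li et al. (2024) obtain exact asymptotics for ridges much larger than $\lambda_n$. Neither kind of result decides whether (1) is exact at $\gamma\asymp\lambda_n$. Deviations have been found in particular low-dimensional models (Sollich and Halees, 2002; Tomasini et al., 2022; Turnbull and Simon, 2026). We know of no earlier obstruction that uses only smoothness and the spectrum.

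- **Eigenvalue decay and thin sets.** The inequality $p^*\ge2$ is classical (Reade, 1983; Kühn, 1987). The exponent $2/p$ in our proof of Thm. 1 appears in Rudin's (1960) density bound for $\Lambda(p)$ sets, and in the bound of Bennett et al. (1977) on Euclidean subspaces of $\ell_p^N$. Thm. 1 carries that idea to arbitrary smooth kernels and measures. Our examples rest on Bourgain (1989).

- **Structured random matrices.** Sampling consecutive Fourier modes does not give the Marchenko–Pastur law (Ryan and Debbah, 2009), while sampling suitable linear codes does (Xia and Xiong, 2014). These are flat-spectrum precursors of the contrast between Thms. 2 and 3.

### 2.3 Additional Notations and Definitions

We write $\|f\|_p$ for the $L^p_\mu$ norm, $\|f\|_X^2=\frac1n\sum_j|f(x_j)|^2$, and $T_k=\sum_{i>k}\lambda_i$. The matrices $\mathbf K_{\le k}$ and $\mathbf K_{>k}$ use only the indicated features, and $\mu_j(\cdot)$ is the $j$-th largest eigenvalue. Constants may depend on $K$ and $\mu$, but not on $n$, $k$ or $f^*$.

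**Definition 1.** A kernel is *$s$-smooth* if, on every cube of side $h$, the map $\phi$ is uniformly within $Ch^s$ of an $\mathcal H$-valued polynomial of degree at most $\lfloor s\rfloor$. On a manifold, this is required in finitely many cube-shaped charts covering it. For $s,a>0$, the class $\mathcal K(d,s,a)$ consists of the pairs $(K,\mu)$ with $K$ $s$-smooth and $\lambda_k\asymp k^{-1-a}$. We put $p^*=ad/s$.

A kernel is $s$-smooth whenever $\mathcal H$ embeds in the Hölder–Zygmund space of order $s$, as one sees by applying polynomial interpolation on each cube. In particular, if $\mathcal H$ is the Sobolev space $H^{s+d/2}$ and $\mu$ has a density bounded above and below, then $K$ is $s$-smooth and $a=2s/d$. Such kernels have $p^*=2$.

Our impossibility results use only the following consequence of Definition 1. There are constants $A,r$ such that, for every $N\ge1$, the support of $\mu$ splits into at most $N$ *cells* $Q$, with subspaces $W_Q$ of the feature space satisfying
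$$\dim W_Q\le r,\qquad \operatorname{dist}(\phi(x),W_Q)\le AN^{-s/d}\quad\text{for }x\in Q.\tag{3}$$
If $s<1$, then $\phi(Q)$ also has diameter at most $2AN^{-s/d}$.

Our examples use the uniform measure on the torus $\mathbb T^d$ and shift-invariant kernels
$$K(x,x')=\sigma_0+2\sum_{i\ge1}\sigma_i\cos\big(2\pi\,\omega_i\cdot(x-x')\big),\qquad \sigma_0\ge\sigma_1\ge\cdots,\quad\sigma_i\asymp i^{-1-a}.\tag{4}$$
The frequencies $\pm\omega_i\in\mathbb Z^d$ are distinct and nonzero. The kernel is *universal* if every nonzero frequency occurs.

**Definition 2.** A set of frequencies is *$\Lambda(p)$* if $\|f\|_p\le C\|f\|_2$ for all trigonometric polynomials with frequencies in it. The kernel (4) is *thin* if $\{\omega_i: i\text{ is not a power of }2\}$ is $\Lambda(p)$ for some $p>2$. The eigenfunctions with these frequencies are called *regular*, and the others *exceptional*.

## 3 Moments of the Features

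Define
$$M_p(k)=\sup\big\{\|f\|_p:\ f\in\operatorname{span}(\psi_1,\dots,\psi_k),\ \|f\|_2=1\big\}.$$
The feature vector is sub-Gaussian when $M_p(k)\le C\sqrt p$ for all $p\ge2$ and all $k$.

**Theorem 1.** *Let $K$ be $s$-smooth and $\mu$ arbitrary. There is $c>0$ such that, for all $k\ge1$ and $p\ge2$,*
$$M_p(k)^2\ge c\,k\,(k\lambda_k)^{d/(sp)}.\tag{5}$$
*Hence $\mathcal K(d,s,a)$ is empty if $p^*<2$. If $p^*\ge2$, all its members satisfy*
$$M_p(k)\gtrsim k^{\frac12(1-p^*/p)_+},$$
*and some shift-invariant member attains this order for all $p$ and $k$ simultaneously.*

Taking $p=2+\log_+(1/(k\lambda_k))$ in (5) gives the following.

**Corollary 1.** *If an $s$-smooth kernel has sub-Gaussian features under some distribution, then its eigenvalues under that distribution satisfy $\lambda_k\le Ce^{-ck}$.*

So no Hölder continuous kernel on these domains realizes the common model of sub-Gaussian features with a power-law spectrum. At $p^*=2$, the bound is $M_p(k)\gtrsim k^{1/2-1/p}$. This is the fastest growth permitted by the condition $\sum_{i\le k}\psi_i^2=O(k)$ of Barzilai and Shamir, so Sobolev kernels are as heavy-tailed as their framework allows.

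## 4 Gaussian Predictions for the Excess Risk

### 4.1 Failure When $p^*=2$

Heavy tails alone do not refute (1), since a formula can remain true when its assumptions fail. The next result shows that the formula itself fails.

**Theorem 2.** *Let $(K,\mu)\in\mathcal K(d,s,a)$ with $p^*=2$, and let $\gamma=t\lambda_n$. Along any subsequence of sample sizes, the set of $t>0$ for which $\mathbb EV/V^G\to1$ has no accumulation point in $(0,\infty)$. In particular, for all $0<t_1<t_2$,*
$$\liminf_{n\to\infty}\ \sup_{t_1\le t\le t_2}\Big|\frac{\mathbb EV}{V^G}-1\Big|>0 .$$

The reason is that a positive fraction of the sample lies in unusually tight clusters. By smoothness, these create eigenvalues of $\mathbf K/n$ below any fixed multiple of $\lambda_n$. The equality $p^*=2$ ensures that these eigenvalues carry a positive share of the variance. The limiting variance is therefore singular at $t=0$, whereas the prediction is analytic there.

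### 4.2 Universality When $p^*>2$

**Theorem 3.** *Let $K$ be thin and $\gamma\asymp\lambda_n$. Then*
$$\frac{\mathbb EV}{V^G}\to1,\qquad \sup_{0\ne f^*\in L^2_\mu}\Big|\frac{\mathbb EB}{B^G}-1\Big|\to0 .$$
*If $p^*>2$, then for any weights in (4), the frequencies can be chosen so that $K$ is thin, universal and $s$-smooth.*

No independence or concentration of quadratic forms is assumed. The extra moments make the influence of any one sample small, and shift invariance makes all test points equivalent.

**Corollary 2.** *Some member of $\mathcal K(d,s,a)$ obeys (1) asymptotically, in expectation, at every ridge $t\lambda_n$ with $t>0$ if and only if $p^*>2$.*

For example, the periodic Matérn kernel with Fourier coefficients $(1+|\omega|^2)^{-\nu-d/2}$ violates (1). For every $s<\nu$, reassigning these coefficients among the frequencies gives an $s$-smooth kernel that obeys (1). The two kernels have the same eigenvalues, the same eigenfunctions and the same $V^G$. They differ only in how eigenvalues are matched to eigenfunctions.

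## 5 Self-Regularization and Interpolation

At $\gamma=0$, the concentration coefficient of Barzilai and Shamir is
$$\rho_{k,n}=\frac{\lambda_{k+1}+\mu_1(\mathbf K_{>k}/n)}{\mu_n(\mathbf K_{>k}/n)} .$$
For Gaussian features with a power-law spectrum, $\rho_{n,n}$ is bounded in probability.

**Theorem 4.** *Let $\gamma=0$.*

1. *Let $s<1$ and $(K,\mu)\in\mathcal K(d,s,a)$. For every $\delta>0$ and all large $n$, with probability at least $1-\delta$,*
$$\min_{k\le n}\rho_{k,n}\ge c_\delta\, n^{(4-p^*)s/d}.$$
2. *Let $s>0$ and $p^*\ge4$. For any weights in (4), some choice of frequencies gives a universal $s$-smooth kernel with $\rho_{n,n}=O_P(1)$ and $V/V^G\to1$ in probability. Moreover, there are events $\mathcal G_n$, depending only on $X$, with $\mathbb P(\mathcal G_n)\to1$ and*
$$\sup_{0\ne f^*\in L^2_\mu}\Big|\frac{\mathbb E[B\,1_{\mathcal G_n}]}{B^G}-1\Big|\to0 .$$

If $\sigma_i\sim ci^{-1-a}$, then
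$$q\to\frac{\int_0^\infty(1+u^{1+a})^{-2}\,du}{\int_0^\infty(1+u^{1+a})^{-1}\,du}=\frac a{1+a},$$
so part 2 gives $V\to a\sigma_\epsilon^2$. This is the tempered overfitting constant predicted by Mallinar et al. (2022). Here it holds for a fixed universal kernel, even on the circle.

We do not determine the threshold for bounded $\rho_{n,n}$ when $s\ge1$. We also leave open whether the ridgeless formulas can hold when $p^*<4$.

## 6 Implications for Neural Networks

Consider a fully connected ReLU network with at least two hidden layers and uniform inputs on $\mathbb S^d$. Its neural tangent kernel has RKHS $H^{(d+1)/2}$, and its Gaussian process kernel has RKHS $H^{(d+3)/2}$ (Bietti and Bach, 2021). Both have $p^*=2$, with $s=1/2$ and $s=3/2$ respectively. By Thm. 2, the Gaussian variance formula is inexact for both, at every such fixed depth and in every fixed dimension. The theorem does not quantify the discrepancy, which may be very small when $d$ is large.

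For the tangent kernel, Thm. 4 also gives $\rho_{k,n}\gtrsim n^{a}$ for all $k\le n$. The estimate $\tilde O(n^a)$ of Barzilai and Shamir is therefore tight up to logarithms.

## References

- D. Barzilai, O. Shamir (2023). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- G. Bennett, L. Dor, V. Goodman, W. Johnson, C. Newman (1977). On uncomplemented subspaces of $L_p$, $1<p<2$. *Israel J. Math.*
- A. Bietti, F. Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- B. Bordelon, A. Canatar, C. Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*.
- J. Bourgain (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.*
- C. Cheng, A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius (2024). A comprehensive analysis on the learning curve in kernel ridge regression. arXiv:2410.17796.
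- P. Erdős, P. Turán (1941). On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- T. Kühn (1987). Eigenvalues of integral operators with smooth positive definite kernels. *Arch. Math.*
- Y. Li, W. Gan, Z. Shi, Q. Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
- N. Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- J. Reade (1983). Eigenvalues of positive definite kernels. *SIAM J. Math. Anal.*
- W. Rudin (1960). Trigonometric series with gaps. *J. Math. Mech.*
- Ø. Ryan, M. Debbah (2009). Asymptotic behavior of random Vandermonde matrices with entries on the unit circle. *IEEE Trans. Inf. Theory*.
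- J. Simon, M. Dickens, D. Karkada, M. DeWeese (2023). The eigenlearning framework. *TMLR*.
- P. Sollich, A. Halees (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Comput.*
- K. Tikhomirov (2018). Sample covariance matrices of heavy-tailed distributions. *IMRN*.
- U. Tomasini, A. Sclocchi, M. Wyart (2022). Failure and success of the spectral bias prediction for Laplace kernel ridge regression. *ICML*.
- J. Turnbull, J. Simon (2026). You don't need feature learning to do in-context learning. arXiv:2611.13431.
- R. Vershynin (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- J. Xia, M. Xiong (2014). On a question of Babadi and Tarokh. *IEEE Trans. Inf. Theory*.

## A Results Used From the Literature

**(F1)** (Bourgain, 1989.) Let $p>2$. Any $N$ orthonormal functions bounded by $1$ in modulus contain at least $N^{2/p}$ functions on whose span $\|f\|_p\le C_p\|f\|_2$.

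**(F2)** (Erdős and Turán, 1941.) The set $\{0,\dots,N-1\}$ contains a *Sidon set* of size at least $c\sqrt N$, meaning a set in which each nonzero difference occurs at most once.

**(F3)** (Littlewood–Paley.) Let $2\le p<\infty$. If the frequencies of $f_j$ have first coordinate in $[2^j,2^{j+1})$, then $\|\sum_jf_j\|_p^2\le C_p\sum_j\|f_j\|_p^2$.

**(F4)** (Tikhomirov, 2018, Thm. 1.) Let $\xi_1,\dots,\xi_N$ be i.i.d. centered isotropic vectors in $\mathbb R^m$, with $N\ge2m$. Suppose $\mathbb E|\langle\xi_1,v\rangle|^p\le M$ for all unit $v$, where $p>2$. With probability at least $1-1/m$,
$$\Big\|\frac1N\sum_j\xi_j\xi_j^\top-I\Big\|\le C\Big(\frac{\max_j\|\xi_j\|^2}N+\Big(\frac mN\Big)^{c}\Big),$$
where $c,C>0$ depend only on $p$ and $M$.

**(F5)** (Barzilai and Shamir, 2023, Lemma 2 and Corollary 1.) Suppose $\psi_i^2\le2$, $\lambda_i\asymp i^{-1-a}$ and $k\log k\le cn$. With probability at least $1-Ce^{-cn/k}$,
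$$\tfrac1n\psi_{\le k}(X)^\top\psi_{\le k}(X)\succeq cI,\qquad \mu_1(\mathbf K_{>k}/n)\le C\lambda_k.\tag{6}$$

## B Moments - Proofs of Results in Sec. 3

### B.1 Proof of Thm. 1

Take the partition (3). Let $U_Q=\{1_Q\langle\phi,w\rangle:w\in W_Q\}\subset L^2_\mu$, let $U=\bigoplus_QU_Q$, and let $\pi_i\in[0,1]$ be the squared norm of the projection of $\psi_i$ onto $U$. Projecting $\phi(x)$ onto $W_Q$ for $x\in Q$ gives a map whose coordinates all lie in $U$. Hence
$$A^2N^{-2s/d}\ge\sum_i\lambda_i(1-\pi_i)\ge\lambda_k\Big(k-\sum_{i\le k}\pi_i\Big).\tag{7}$$

Let $u\in U_Q$ have unit norm. By Hölder's inequality, with $f$ ranging over unit vectors in the span of $\psi_1,\dots,\psi_k$,
$$\sum_{i\le k}\langle u,\psi_i\rangle^2=\sup_f\langle u,f\rangle^2\le\sup_f\|f1_Q\|_2^2\le M_p(k)^2\mu(Q)^{1-2/p}.$$
Summing over orthonormal bases of the $U_Q$ and using concavity gives $\sum_{i\le k}\pi_i\le rM_p(k)^2N^{2/p}$.

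Choose the least $N$ with $A^2N^{-2s/d}\le k\lambda_k/2$. Since $k\lambda_k\le\operatorname{tr}\Sigma$, we have $N\le C(k\lambda_k)^{-d/(2s)}$. Now (7) gives $rM_p(k)^2N^{2/p}\ge k/2$, which proves (5). The stated consequences follow from $M_p(k)\ge M_2(k)=1$.

For sharpness, take the first kernel of Lemma 1 below, with $p=p^*$. It has $M_{p^*}(k)\le C$ and $M_\infty(k)\le\sqrt{2k}$. For $p>p^*$, apply $\|f\|_p^p\le\|f\|_\infty^{p-p^*}\|f\|_{p^*}^{p^*}$. ∎

### B.2 Construction of the Kernels

**Lemma 1.** *Let $2\le p\le p^*$. There are disjoint sets $\Omega_j\subset\mathbb Z^d$, $j\ge0$, with $|\Omega_j|\asymp2^{2jd/p}$, whose union is $\Lambda(p)$ and which have the following properties.*

1. *Listing them block by block as $\omega_1,\omega_2,\dots$ makes (4) $s$-smooth.*
2. *If $p>2$, listing them only at indices that are not powers of $2$ can be completed to an $s$-smooth, thin, universal kernel.*
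3. *If $p=4$, each $\Omega_j$ may be taken to be a Sidon set.*

*Proof.* Choose $\Omega_j$ inside $[2^j,2^{j+1})\times[0,2^j)^{d-1}$. For $p=2$ take all integer points, and for $p>2$ use (F1). For $p=4$ we may instead take a Sidon set from (F2) with $N=2^{jd}$, write its elements as vectors of $d$ digits in base $2^j$, and translate. The result is Sidon, and expanding $\|f^2\|_2^2$ gives $\|f\|_4^4\le2\|f\|_2^4$ on its span. In all cases the union is $\Lambda(p)$ by (F3).

Either listing satisfies $|\omega_i|\lesssim i^{p/(2d)}\le i^{a/(2s)}$. In part 2, place one frequency from each unused pair $\pm\omega$ at the indices $2^l$, in order of length. The union has density zero, so $|\omega_{2^l}|\lesssim(l+1)^{1/d}$ and the same bound holds.

On a cube of side $h$, approximate each mode with $i\le h^{-2s/a}$ by its Taylor polynomial of degree $m-1=\lfloor s\rfloor$, and the other modes by zero. Since $m>s$, the squared error is at most
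$$C\sum_{i\le h^{-2s/a}}i^{-1-a}\big(i^{a/(2s)}h\big)^{2m}+C\sum_{i>h^{-2s/a}}i^{-1-a}\lesssim h^{2s}.\qquad∎$$

## C Failure of the Prediction - Proofs of Results in Sec. 4.1

### C.1 Proof of Thm. 2

Define a finite measure on $[0,\infty)$ by
$$\nu_n(J)=(n\lambda_n)^{-2}\,\mathbb E\operatorname{tr}\Big(1_J\big(\mathbf K/(n\lambda_n)\big)\mathbf K^{(2)}\Big).$$
Then $v_n(t):=\mathbb EV/\sigma_\epsilon^2=\int(u+t)^{-2}\,d\nu_n(u)$. We first show that
$$\liminf_n\nu_n([0,\varepsilon])>0\quad\text{for every }\varepsilon>0.\tag{8}$$

In Lemma 2 below, choose $L$ so large that $\tau/\theta\le\varepsilon n\lambda_n$. Let $\Pi$ be the spectral projection of $\mathbf K$ on $[\theta\tau,\tau/\theta]$. We have $\mathbf K^{(2)}\succeq\lambda_k(\mathbf K-\mathbf K_{>k})$ and $\mathbb E\operatorname{tr}\mathbf K_{>k}=nT_k$, so
$$\mathbb E\operatorname{tr}(\Pi\mathbf K^{(2)})\ge n\lambda_k(c_L\theta\tau-T_k).$$
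When $k$ is a large enough fixed multiple of $n$, the right side is at least $c_\varepsilon n^{-2a}$. This proves (8).

Next consider the prediction. The functions
$$\Gamma_n(z)=z\Big(1-\frac1n\sum_i\frac{\lambda_i}{\lambda_i+z\lambda_n}\Big)$$
are analytic and locally uniformly bounded on $\operatorname{Re}z>0$. At $z=\kappa/\lambda_n$ they satisfy $\Gamma_n=t$ and $\Gamma_n'=1-q$. By (2), their positive zeros $z_n$ lie in a compact subset of $(0,\infty)$. Since $\Gamma_n'$ is increasing, (2) also gives $\Gamma_n'\ge c$ on $[z_n,\infty)$.

By Montel's theorem, any subsequence has a further one along which $\Gamma_n\to\Gamma$ and $z_n\to z_\infty>0$, with $\Gamma(z_\infty)=0$ and $\Gamma'\ge c$ on $[z_\infty,\infty)$. Along it,
$$V^G/\sigma_\epsilon^2\to g(t):=(\Gamma^{-1})'(t)-1,$$
and $g$ is real analytic on a neighborhood of $[0,\infty)$.

Suppose that $\mathbb EV/V^G\to1$ along this subsequence, for all $t$ in a set with an accumulation point in $(0,\infty)$. Fix $t_0$ in that set. On compact subsets of $\operatorname{Re}t>0$ we have $|v_n(t)|\le Cv_n(t_0)=O(1)$. By Vitali's theorem and the identity theorem, $v_n\to g$ on $(0,\infty)$, together with all derivatives. Hence (8) gives, for all $m\ge0$ and $t>0$,
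$$|g^{(m)}(t)|=\lim_n\,(m+1)!\int\frac{d\nu_n(u)}{(u+t)^{m+2}}\ge\frac{c_\varepsilon\,(m+1)!}{(\varepsilon+t)^{m+2}} .$$
Letting $t\downarrow0$ shows that the Taylor series of $g$ at $0$ has radius of convergence at most $\varepsilon$. Since $\varepsilon$ is arbitrary, this contradicts analyticity. ∎

### C.2 Small Eigenvalues of the Kernel Matrix

**Lemma 2.** *Suppose $p^*=2$. There is $\theta\in(0,1)$ with the following property. For every integer $L\ge1$ there is $c_L>0$ such that, for large $n$ and $\tau=(Ln)^{-a}$, the expected number of eigenvalues of $\mathbf K$ in $[\theta\tau,\tau/\theta]$ is at least $c_Ln$.*

*Proof.* **Step 1: every subspace misses many features.** We claim that there is $c_0\in(0,1)$ such that, for every $N$ and every subspace $W$ of dimension at most $N$,
$$\mu\{x:\operatorname{dist}(\phi(x),W)^2\ge c_0N^{-a}\}\ge c_0.\tag{9}$$
Enlarge $W$ by all the $W_Q$ in (3). The squared distance from $\phi(x)$ to the enlarged space is at most $A^2N^{-a}$, because $a=2s/d$. Its mean is at least $T_{(r+1)N}\gtrsim N^{-a}$, by the variational characterization of eigenvalues. These two bounds imply (9).

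**Step 2: clusters.** Put $N=Ln$ and $\zeta=c_0/4$, and fix an integer $m$ with $r/(m+1)\le\zeta$. Attaching an independent uniform mark to each input, we may assume that $\mu$ has no atoms. Cut each cell of (3) into *pieces* of mass exactly $\zeta/N$ and a smaller remainder. There are at most $N/\zeta$ pieces, and the remainders have total mass at most $\zeta$.

Consider an auxiliary experiment. Independently draw a point $x\sim\mu$, a sample $X'$ of size $n-1-m$ from $\mu$, and, for each piece $P$, a sample $Y_P$ of size $m$ from $\mu(\cdot\mid P)$. The features of $X'$ and all the $Y_P$ span a space of dimension at most $(1+m/\zeta)N$. By (9), with probability at least $4\zeta$, the squared distance from $\phi(x)$ to this space is at least $c_1\tau$. Here $c_1$ does not depend on $L$.

Each of the following events has probability at most $\zeta$:

- The point $x$ lies in a remainder.
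- The piece $P$ containing $x$ meets $X'$.
- After projection onto the space $W_Q$ of its cell, $\phi(x)$ is not a combination of at most $r$ features from $Y_P$ with coefficients in $[-1,1]$.

For the last event, choose among the $m+1$ projected vectors a basis of their span with maximal volume. By Cramer's rule, it represents the others with coefficients in $[-1,1]$. So at most $r$ of these exchangeable vectors can fail.

Thus, with probability at least $\zeta$, the set $X'$ avoids $P$ and the kernel matrix of the $n$ points $(Y_P,X',x)$ has the following two properties:

(i) Some $b\in\mathbb R^n$ has $b_n=1$, $\|b\|^2\le r+1$ and $b^\top\mathbf Kb\le(r+1)^2A^2\tau$.

(ii) Every $v\in\mathbb R^n$ has $v^\top\mathbf Kv\ge c_1\tau v_n^2$.

Return to the i.i.d. sample, and sum over the disjoint events specifying exactly which $m$ other points share the piece of $x_n$. This shows that (i) and (ii) hold with probability at least $\binom{n-1}m(\zeta/N)^m\zeta$. For fixed $L$, this has a positive limit.

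**Step 3: from clusters to eigenvalues.** Let $\Pi_-,\Pi,\Pi_+$ be the spectral projections of $\mathbf K$ below, on and above $[\theta\tau,\tau/\theta]$. Under (i) and (ii),
$$(\Pi_-b)_n^2\le\theta(r+1)/c_1,\qquad \|\Pi_+b\|^2\le\theta(r+1)^2A^2 .$$
Choose $\theta$, independently of $L$, so that both bounds are at most $1/16$. Then $(\Pi b)_n\ge1/2$, and Cauchy–Schwarz gives $\Pi_{nn}\ge1/(4(r+1))$. The lemma follows from $\mathbb E\operatorname{tr}\Pi=n\,\mathbb E\Pi_{nn}$. ∎

## D Universality - Proofs of Results in Sec. 4.2

Throughout this appendix $K$ is thin, and
$$S=\sup_{0\ne u\in\mathcal H}\frac{\|u\|_2^2}{\|u\|_X^2+\lambda_n\|u\|_{\mathcal H}^2}.$$

### D.1 Proof of Thm. 3

The existence claim is Lemma 1(2). It remains to prove the two limits.

**Step 1: reduction to one frequency.** Append to the torus a coordinate that $K$ ignores, and allow complex targets. For $\omega\in\mathbb Z^{d+1}$, let $e_\omega(x)=e^{2\pi i\omega\cdot x}$, with eigenvalue $\lambda(\omega)\ge0$. Let $B_\omega$ and $B_\omega^G$ be the bias for this target and its prediction. By (2),
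$$B_\omega^G\asymp E_\omega:=\Big(\frac{\lambda_n}{\lambda(\omega)+\lambda_n}\Big)^2 .$$

The quadratic form $f^*\mapsto\mathbb EB$ is bounded on $L^2$ and translation invariant. It is therefore diagonal in the Fourier basis, as is $B^G$. For $\omega=(0,\dots,0,1)$, the labels are centered unit-variance noise, independent of the original inputs $X$. So for this frequency,
$$\mathbb E[B_\omega\mid X]=1+V/\sigma_\epsilon^2,\qquad B^G_\omega=1+V^G/\sigma_\epsilon^2 .$$
Since $V^G\asymp\sigma_\epsilon^2$, it suffices to prove
$$\sup_\omega\mathbb E\,|B_\omega/B_\omega^G-1|\to0.\tag{10}$$
Fix any sequence of frequencies, and write $e=e_\omega$ and $\lambda=\lambda(\omega)$.

**Step 2: the bias as a derivative.** We use the standard device of perturbing the objective by the test error (see, e.g., Hastie et al., 2022). For $\eta\ge0$, let $h_\eta$ attain
$$F(\eta)=\min_{h\in\mathcal H}\ \|e-h\|_X^2+\eta\|e-h\|_2^2+\gamma\|h\|_{\mathcal H}^2 .$$
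Put $u=h_\eta-h_0$. Subtracting the optimality conditions gives $\|u\|_X^2+\gamma\|u\|_{\mathcal H}^2=\eta\langle e-h_\eta,u\rangle$. Hence
$$\|u\|_2\le C\eta S\|e-h_\eta\|_2,\qquad \|u\|_X^2\le C\eta^2S\|e-h_\eta\|_2^2.\tag{11}$$
The function $F$ is concave, with derivative $\|e-h_\eta\|_2^2$. So $\Delta_\eta=(F(2\eta)-F(\eta))/\eta$ satisfies
$$\Delta_\eta\le B_\omega\le(1+C\eta S)^2\Delta_\eta.\tag{12}$$

For $\eta>0$, put
$$\vartheta=\frac\gamma{\eta\lambda+\gamma},\qquad D_i=\frac{\lambda_i}{\eta\lambda_i+\gamma},\qquad \tilde K(x,x')=\frac1n\sum_iD_i\psi_i(x)\psi_i(x').$$
Substituting $h=(1-\vartheta)e+v$ and completing the square gives
$$F(\eta)=\eta\vartheta+\min_v\Big(\|\vartheta e-v\|_X^2+\eta\|v\|_2^2+\gamma\|v\|_{\mathcal H}^2\Big)=\eta\vartheta+\frac{\vartheta^2}n\,e(X)^*(I+\tilde{\mathbf K})^{-1}e(X).\tag{13}$$
The minimum over $v$ is at most $\vartheta^2$. At $\eta=1$, this gives $\|e-h_1\|_X\le\vartheta$ and $\|e-h_1\|_2\le2\vartheta$, where $\vartheta^2\asymp E_\omega$. Together with (11), we obtain
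$$B_\omega\le C(1+S)^2E_\omega,\qquad \|e-h_0\|_X^2\le C(1+S)E_\omega.\tag{14}$$

**Step 3: the deterministic limit.** Fix $\eta>0$, take $w$ from Lemma 3 below, and put $b=w+\eta$. Inserting that lemma into (13) and simplifying gives
$$F(\eta)=\frac{\gamma b}{b\lambda+\gamma}+o_P(E_\omega).\tag{15}$$
Let $m(b)=\frac1n\sum_i\lambda_i/(b\lambda_i+\gamma)$. The equation defining $w$ becomes
$$\eta=H(b):=b-\frac1{1+m(b)} .$$

At $b_0=\gamma/\kappa\asymp1$ we have $H(b_0)=0$ and $H'(b_0)=1-q$. The function $b+bm(b)$ has slope at least $1$ and equals $1$ at $b_0$. Hence $H(b)=\eta$ implies $0\le b-b_0\le\eta(1+m(b))\le\eta/b_0$. Also $|H''(b)|\le4/b^2$, because $|m'|\le m/b$ and $0\le m''\le2m/b^2$.

Apply (15) at $\eta$ and $2\eta$. For small $\eta$, Cauchy's mean value theorem gives some $b=b_0+O(\eta)$ with
$$\Delta_\eta=\frac{\gamma^2}{H'(b)(b\lambda+\gamma)^2}+o_P(E_\omega)=\big(1+O(\eta)+o_P(1)\big)B_\omega^G .$$
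By Lemma 4, $S$ is at most a constant with probability tending to one. Letting $n\to\infty$ and then $\eta\to0$ in (12) shows that $B_\omega/B_\omega^G\to1$ in probability. By (14) and Lemma 4, the convergence also holds in $L^1$. This proves (10). ∎

### D.2 Lemmas for Universality

**Lemma 3.** *Fix $\eta>0$ and let $\gamma\asymp\lambda_n$. Put $D(\omega)=\lambda(\omega)/(\eta\lambda(\omega)+\gamma)$, and let $w\in(0,1)$ solve*
$$w+\frac1n\sum_i\frac{wD_i}{1+wD_i}=1.$$
*Then, in $L^2$ and uniformly in $\omega$,*
$$\frac1n\,e_\omega(X)^*(I+\tilde{\mathbf K})^{-1}e_\omega(X)-\frac w{1+wD(\omega)}\to0 .$$

*Proof.* Since $D_i\le\min(1/\eta,\lambda_i/\gamma)$, we have $\sum_iD_i=O(n)$, and the exceptional indices contribute $O(\log n)$ to this sum.

Let $u$ have unit norm in the RKHS of $\tilde K$. Then $\|u\|_2^2=O(1/n)$. Its exceptional part has squared supremum norm $O(\log n/n)$. Its regular part is bounded and has $L^p$ norm $O(n^{-1/2})$, where we may take $2<p\le4$. Consequently, uniformly over $u$,
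$$\|u\|_2^2\le\frac Cn\|u\|_{\tilde K}^2,\qquad \|u\|_4^4\le o(1/n)\,\|u\|_{\tilde K}^4.\tag{16}$$

Let $\varphi$ be the feature map of $\tilde K$, and write $e=e_\omega$. For a sample $Y$ of at most $n$ points, define
$$G_Y=(I+\tilde K(Y,Y))^{-1},\qquad Q_Y=e(Y)^*G_Ye(Y),\qquad \hat e_Y=\tilde K(\cdot,Y)G_Ye(Y),$$
$$C_Y(x,x')=\varphi(x)^\top\Big(I+\sum_{y\in Y}\varphi(y)\varphi(y)^\top\Big)^{-1}\varphi(x'),\qquad w_Y(x)=\frac1{1+C_Y(x,x)} .$$
Then $\|\hat e_Y\|_{\tilde K}^2\le n$ and $\|C_Y(x,\cdot)\|_{\tilde K}=O(1)$. When a point $x$ is added, the Schur complement and Sherman–Morrison formulas give
$$(G_{Y+x})_{xx}=w_Y(x),\qquad \big(G_{Y+x}\,e(Y+x)\big)_x=w_Y(x)\,(e-\hat e_Y)(x),$$
$$Q_{Y+x}-Q_Y=w_Y(x)\,|e-\hat e_Y|^2(x),\qquad C_Y(x',x')-C_{Y+x}(x',x')=w_Y(x)\,C_Y(x',x)^2 .$$

By the last two identities, (16) and the Efron–Stein inequality, $Q_X/n$ and $C_Y(x',x')$ have variance $o(1)$ for i.i.d. samples. The mean of $C_Y(x',x')$ does not depend on $x'$, by shift invariance. Take $Y=(x_1,\dots,x_{n-1})$. It follows that $w_Y(x_n)-w_n\to0$ in $L^2$ for some deterministic $w_n\in(0,1]$.

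Put $g_\omega=\mathbb EQ_X/n$. Since $\|\hat e_Y\|_2=O(1)$, we have $\mathbb EQ_X-\mathbb EQ_Y=O(1)$. Moreover $\int\bar e\,\hat e_Y\,d\mu=D(\omega)Q_Y/n$. By exchangeability,
$$g_\omega=\mathbb E\big[w_Y(x_n)\,\bar e(x_n)\,(e-\hat e_Y)(x_n)\big]=w_n\big(1-D(\omega)g_\omega\big)+o(1).$$
So $g_\omega=w_n/(1+w_nD(\omega))+o(1)$, uniformly in $\omega$.

Finally, the expected normalized trace of $G_X+\tilde{\mathbf K}G_X=I$ gives
$$1=w_n+\frac1n\sum_\omega D(\omega)g_\omega+o(1)=w_n+\frac1n\sum_i\frac{w_nD_i}{1+w_nD_i}+o(1).$$
The function of $w_n$ on the right has slope at least $1$. Hence $w_n-w\to0$. ∎

**Lemma 4.** *There is $C_0$ such that $\mathbb E[S^2\,1\{S>C_0\}]\to0$. Also, $\mu_1(\mathbf K_{>n}/n)\le C_0\lambda_n$ with probability tending to one.*

*Proof.* Suppose (6) holds for some $k\le n$. Splitting $u$ at index $k$ gives
$$\|u\|_2^2\le\tfrac2c\big(\|u\|_X^2+\|u_{>k}\|_X^2\big)+\lambda_k\|u\|_{\mathcal H}^2\le C\big(\|u\|_X^2+\lambda_k\|u\|_{\mathcal H}^2\big),$$
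so $S\le C\lambda_k/\lambda_n$. By (F5) with $k\asymp n/\log^2n$, the variable $S$ is at most polylogarithmic outside an event of probability $Ce^{-c\log^2n}$. We always have $S\le\lambda_1/\lambda_n$. It therefore suffices to prove (6) for an odd $k\sim\varepsilon n$, with a small fixed $\varepsilon$ and failure probability $O(\log^2n/n)$.

*First inequality.* Split $\psi_{\le k}$ into its regular part $\xi$ and its exceptional part $\chi$, of dimensions $k'$ and $l=O(\log n)$. Then $\|\xi\|^2=k'$ and $\|\chi\|^2=l$. With the required probability, both empirical covariances are within $1/4$ of the identity. For $\xi$ this follows from (F4), and for $\chi$ from Chebyshev's inequality in Frobenius norm.

The cross term $Z=\frac1n\sum_j\xi_j\chi_j^\top$ satisfies
$$Z^\top Z=\frac{k'}{n^2}\sum_j\chi_j\chi_j^\top+\frac1{n^2}\sum_{j\ne j'}\langle\xi_j,\xi_{j'}\rangle\chi_j\chi_{j'}^\top .$$
Since $\mathbb E\,\xi\chi^\top=0$, terms of the second sum with different unordered pairs are uncorrelated. That sum, with its factor $n^{-2}$, has expected squared Frobenius norm at most $2k'l^2/n^2$. So $\|Z\|^2\le3\varepsilon\le1/16$ with the required probability, and the full empirical covariance is at least $I/2$.

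*Second inequality.* Consider the regular features with indices in $(2^jk,2^{j+1}k]$. Apply (F4), adding samples if needed. Their unweighted Gram matrix has norm at most $C2^jn$, except with probability $O(2^{-j}/k)$. A union bound shows that all regular features contribute at most $C\sum_j2^j\lambda_{2^jk}=O(\lambda_k)$ to $\mu_1(\mathbf K_{>k}/n)$. The exceptional eigenvalues beyond index $k$ also sum to $O(\lambda_k)$. ∎

## E Interpolation - Proofs of Results in Sec. 5

### E.1 Proof of Thm. 4

**Part 1.** Use (3) with $N=\lfloor\varepsilon n^2\rfloor$. The probability that no two samples share a cell is largest when the cells have equal mass. It is therefore at most $e^{-n(n-1)/(2N)}$, which is below $\delta$ for small $\varepsilon$. If $x_i$ and $x_j$ share a cell, then
$$\mu_n(\mathbf K_{>k})\le\mu_n(\mathbf K)\le\tfrac12\|\phi(x_i)-\phi(x_j)\|^2\le C_\delta n^{-4s/d}.$$
For $k\le n$, the numerator of $\rho_{k,n}$ is at least $\lambda_{n+1}$. Hence $\rho_{k,n}\ge c_\delta n^{4s/d-a}$, as claimed.

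**Part 2.** Take the universal kernel of Lemma 1 with $p=4$ and Sidon blocks. For a large fixed $L$, consider the first block with $m=2|\Omega_j|\ge Ln$. Its features have indices of order $Ln$, all exceeding $n$. By Lemma 5 below and Markov's inequality,
$$\mathbb P\big(\mu_n(\mathbf K_{>n})\ge c(Ln)^{-a}\big)\ge1-C/\sqrt L .$$
With Lemma 4, this gives $\rho_{n,n}=O_P(1)$ and $U:=1+\lambda_n/\mu_n(\mathbf K/n)=O_P(1)$.

Now take the noiseless target $e=e_\omega$, as in Appendix D. For $0<t\le1$, put $u=\hat f_0-\hat f_{t\lambda_n}$. The training residual at ridge $\gamma$ is $\gamma(\mathbf K/n+\gamma)^{-1}e(X)$, so
$$\|u\|_X=\|e-\hat f_{t\lambda_n}\|_X\le tU\|e-\hat f_{\lambda_n}\|_X .$$
Since $u$ lies in the span of the $K(\cdot,x_j)$, we also have $\|u\|_{\mathcal H}^2\le\|u\|_X^2/\mu_n(\mathbf K/n)$. Using (14) at ridge $\lambda_n$,
$$\|u\|_2^2\le SU\|u\|_X^2\le Ct^2U^3(1+S)^2E_\omega.\tag{17}$$

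Because $d\kappa/d\gamma=1/(1-q)=O(1)$, the predictions at ridges $t\lambda_n$ and $0$ differ by a factor $1+O(t)$, uniformly in $\omega$. Combine (10) with (17), and let $n\to\infty$ and then $t\to0$. This gives $B_\omega/B_\omega^G\to1$ in probability at $\gamma=0$, uniformly in $\omega$.

On the event $\{S\le L,\ U\le L\}$, this ratio is bounded by a constant depending on $L$, by (14) and (17) with $t=1$. So if $L_n\to\infty$ slowly enough, the events $\mathcal G_n=\{S\le L_n,\ U\le L_n\}$ have probability tending to one and satisfy
$$\sup_\omega\mathbb E\big[\,|B_\omega/B_\omega^G-1|\,1_{\mathcal G_n}\big]\to0 .$$
These events are translation invariant, and $\mathbf K^{-1}$ is bounded on each of them. Step 1 of Appendix D.1 therefore applies with the factor $1_{\mathcal G_n}$ inserted, and gives both the bias and the variance statements. ∎

### E.2 Gram Matrices of Sidon Sets

**Lemma 5.** *Let $\xi(x)\in\mathbb R^m$ consist of the normalized sines and cosines of a Sidon block $\Omega_j$, with $m\ge n$. Let $\Psi$ have rows $\xi(x_1),\dots,\xi(x_n)$. Then*
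$$\mathbb E\|\Psi\Psi^\top-mI\|\le C\sqrt{nm}.$$

*Proof.* Each nonzero vector is a difference of two elements of $\Omega_j\cup-\Omega_j$ in at most six ways. Passing to complex exponentials and applying Parseval and Cauchy–Schwarz gives
$$\operatorname{Var}(\xi^\top M\xi)\le6\|M\|_F^2$$
for every symmetric $M$. In particular, $\xi$ satisfies the moment condition of (F4) with $p=4$.

Let $\Pi$ be a fixed orthogonal projection of rank $l\ge n$. We claim that $\mathbb E\|\Psi\Pi\|^2\le Cl$. Increase the number of rows to $2l$. The squared norms of the projected rows have mean $l$ and variance at most $6l$, so their maximum has mean $O(l)$. By (F4), the claimed bound holds for the contribution from outside an event of probability $1/l$. On that event, bound the squared operator norm by the squared Frobenius norm, which has mean $2l^2$ and variance at most $12l^2$. This event therefore also contributes $O(l)$.

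We finish by decoupling, as in Vershynin (2010). Let $J$ be a uniformly random subset of the rows, and let $\Psi_J$ be $\Psi$ with the other rows set to zero. Since $\|\xi\|^2=m$,
$$\Psi\Psi^\top-mI=4\,\mathbb E_J\big[\Psi_J\Psi_{J^c}^\top\big].$$
Given $J$ and $\Psi_{J^c}$, choose a rank-$n$ projection $\Pi$ whose range contains the rows of $\Psi_{J^c}$. Then $\|\Psi_J\Psi_{J^c}^\top\|\le\|\Psi_J\Pi\|\,\|\Psi_{J^c}\|$. Apply the claim conditionally with $l=n$, and then with $l=m$. ∎
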